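# Convergence and Stability of Iteratively Re-weighted Least Squares from Arbitrary Initial Points: The Critical Smoothing Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the IRLS$(\nu,\varepsilon)$ algorithm for noisy sparse recovery in the non-convex case $0<\nu<1$, with $\varepsilon$ fixed. The stability analysis of Babadi, Ba, Purdon and Brown assumes that the iterates reach a global minimizer. We determine when this assumption can be removed. If $\|x\|_1/(s\varepsilon)$ is below a critical value, given by a null space constant of the matrix, then from every initial point the algorithm reaches a stable estimate of the $s$-sparse signal $x$, and the objective approaches its floor at a linear rate. Just above this value, an open set of initial points can miss the signal almost entirely. For $N\times M$ Gaussian matrices with $M/N\to\infty$, we compute the critical value with its leading constant. Its order is $(N/(s\ln(M/N)))^{(2-\nu)/(2-2\nu)}$, and no matrix improves the exponent. We also find the optimal dependence of the error on $\varepsilon$, correcting the earlier bound.

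## I. Introduction

Compressive sampling (CS) seeks to reconstruct a sparse vector from few noisy linear measurements [2]. Iteratively re-weighted least squares (IRLS) does so through a sequence of quadratic problems [3], [4], [5]. Babadi, Ba, Purdon and Brown [1] identified the noise-constrained algorithm IRLS$(\nu,\varepsilon)$ with an Expectation-Maximization (EM) algorithm for a smoothed $\ell_\nu$ objective. They showed that its limit points are stationary, and stated a stability bound for global minimizers. For $\nu<1$, nothing there ensures that the algorithm finds one.

Later work has largely settled the convex case. Kümmerle, Mayrink Verdun and Stöger [6] proved a global linear rate for $\nu=1$, with extensions in [7], [8]. For $\nu<1$, the rates of Daubechies et al. [5], Lai et al. [9] and Peng et al. [7] are local, while the recovery conditions of Saab et al. [10] and Zhang and Li [11] concern global minimizers. The closest results we know are those of Chen and Gu [12] and Loh and Wainwright [13], who control local methods for mildly non-convex penalties with a kink at the origin, and of Mohimani et al. [14] on graduated smoothing of $\ell_0$. These are sufficient conditions for other objectives. Chartrand and Yin [4] observed experimentally that smoothing helps IRLS avoid poor local minima.

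In this work, we determine how much smoothing is needed. Put

$$p_\nu:=\frac{(1-\nu)^{(1-\nu)/2}}{(2-\nu)^{(2-\nu)/2}},\qquad R_*:=\left[\frac{1}{\nu\,2^{1-\nu}p_\nu^3}\left(\frac{N}{2s\ln(M/N)}\right)^{1-\nu/2}\right]^{1/(1-\nu)}. \tag{1}$$

Our main result, Theorem 11, shows that for Gaussian matrices stability from every initial point has a sharp transition at $\varepsilon=\|x\|_1/(sR_*)$. For instance, $R_*\approx12.4\,(N/(s\ln(M/N)))^{3/2}$ when $\nu=1/2$. It follows from a deterministic stability theorem, a matching deterministic converse, and an exact asymptotic evaluation of the null space constant that appears in both.

Sections II and III describe the algorithm and the condition on the matrix. We prove stability in Section IV and the converse in Section V. Section VI treats Gaussian matrices, with two estimates deferred to the appendices, and Section VII concludes.

## II. Iteratively Re-weighted Least Squares

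### A. Definition

Fix $0<\nu<1$, $\varepsilon>0$ and $\eta\ge0$. We observe $b=Ax+n$, where $A\in\mathbb R^{N\times M}$, $N<M$, $x$ is $s$-sparse and $\|n\|_2\le\eta$. Let

$$\mathcal C:=\{z:\|b-Az\|_2\le\eta\},\qquad f_\nu(z):=\sum_i(\varepsilon^2+z_i^2)^{\nu/2},\qquad w_i(z):=(\varepsilon^2+z_i^2)^{\nu/2-1},$$

and $\langle y,y'\rangle_w:=\sum_iw_iy_iy_i'$. Starting from $x^{(0)}\in\mathcal C$, IRLS$(\nu,\varepsilon)$ iterates

$$x^{(\ell+1)}=\mathcal M(x^{(\ell)}),\qquad \mathcal M(z):=\arg\min_{y\in\mathcal C}\|y\|^2_{w(z)}.$$

An infeasible initial point becomes feasible after one step. We write $\|A\|$ for the spectral norm and call

$$R(x):=\frac{\|x\|_1}{s\varepsilon}$$

the *dynamic range* of $x$.

### B. IRLS as a descent algorithm

Concavity of $u\mapsto(\varepsilon^2+u)^{\nu/2}$ gives the EM majorization

$$f_\nu(y)\le f_\nu(z)+\frac\nu2\left(\|y\|_{w(z)}^2-\|z\|_{w(z)}^2\right). \tag{2}$$

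Hence $f_\nu$ does not increase along the iterates. The map $\mathcal M$ is continuous, and its fixed points are exactly the stationary points of $f_\nu$ on $\mathcal C$ [1, Section IV and Appendix A].

The algorithm commutes with a joint rescaling of $x,b,\eta,\varepsilon$, so **all proofs take $\varepsilon=1$**. Define

$$g(t):=(1+t^2)^{\nu/2}-1,\qquad \psi(t):=g'(t)/\nu=t(1+t^2)^{\nu/2-1},\qquad t_\nu:=(1-\nu)^{-1/2}.$$

Differentiation shows that $g$ is strictly convex on $[-t_\nu,t_\nu]$ and that $\max|\psi|=\psi(t_\nu)=p_\nu\in[1/2,1]$. We also have

$$g(t)\le\min\{|t|^\nu,\ \nu t^2/2,\ t\psi(t)\},\qquad g(\lambda t)\ge\lambda^2g(t)\quad(0\le\lambda\le1). \tag{3}$$

The bound by $t\psi(t)$ follows from $t\psi(t)=(1+t^2)^{\nu/2}-(1+t^2)^{\nu/2-1}$. The others follow from concavity in $t^2$.

## III. Sparse Approximation Property and Its Consequences

We use a variant of the sparse approximation property of Sun [15].

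**Definition 1.** The matrix $A$ has property $\mathrm{SAP}(\beta,D)$ if, for all $h\in\mathbb R^M$ and all $S$ with $|S|=s$,

$$\left(\frac{\|h_S\|_1}{s}\right)^\nu\le\beta\,\frac{\|h_{S^c}\|_\nu^\nu}{s}+\left(\frac{D\|Ah\|_2}{\sqrt s}\right)^\nu, \tag{4}$$

$$\left(\frac{\|h\|_2}{\sqrt s}\right)^\nu\le D^\nu\left[\beta\,\frac{\|h_{S^c}\|_\nu^\nu}{s}+\left(\frac{\|Ah\|_2}{\sqrt s}\right)^\nu\right]. \tag{5}$$

The *null space constant* of $A$ is

$$\beta_s(A):=\sup\left\{\frac{(\|h_S\|_1/s)^\nu}{\|h_{S^c}\|_\nu^\nu/s}:\ 0\ne h\in\ker A,\ |S|=s\right\}.$$

If $\mathrm{SAP}(\beta,D)$ holds, then $\beta_s(A)\le\beta$ and the supremum is attained by compactness.

Let $\delta_j$ denote the restricted isometry constants of $A$. The next statement is the block argument of [2], [10].

**Proposition 2.** If $\delta_{m+s}\le\delta<1$, then $A$ has $\mathrm{SAP}(\beta,D)$ with $D=D(\nu,\delta)$ and

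$$\beta=\left(\frac{1+\delta_m}{1-\delta_{m+s}}\right)^{\nu/2}\left(\frac sm\right)^{1-\nu/2}.$$

*Proof.* Split $S^c$ into blocks $S_1,S_2,\dots$ of size $m$, by decreasing $|h_i|$. Then $\sum_{j\ge2}\|h_{S_j}\|_2^\nu\le P:=m^{\nu/2-1}\|h_{S^c}\|_\nu^\nu$. Therefore

$$(1-\delta_{m+s})^{\nu/2}\|h_{S\cup S_1}\|_2^\nu\le\|Ah\|_2^\nu+(1+\delta_m)^{\nu/2}P,\qquad \|h\|_2^\nu\le\|h_{S\cup S_1}\|_2^\nu+P.$$

These give (4) and (5), since $\|h_S\|_1\le\sqrt s\|h_S\|_2$. ∎

The hypothesis on $A$ in [1, Theorem 4] says exactly that this $\beta$ is less than one.

We next pass to the smoothed penalty. Given $T$ with $|T|=s$, let $G(h):=s^{-1}\sum_{i\notin T}g(h_i)$.

**Proposition 3.** Assume $\mathrm{SAP}(\beta,D)$. Then $D\|A\|\ge1$. For each $\xi>0$ there are $K=K(\nu,\xi)$ and $C=C(\nu,D)$ such that every $h$ satisfies

$$\left(\frac{\|h_T\|_1}{s}\right)^\nu\le(1+\xi)\beta G(h)+D^\nu\left(\frac{\|Ah\|_2}{\sqrt s}+K\|A\|\sqrt{G(h)}\right)^\nu, \tag{6}$$

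$$\frac{\|h\|_2}{\sqrt s}\le C\left((\beta G(h))^{1/\nu}+\frac{\|Ah\|_2}{\sqrt s}+\|A\|\sqrt{G(h)}\right). \tag{7}$$

*Proof.* The first claim is (4) applied to the indicator vector of $S$.

Choose $t_0$ with $|t|^\nu\le(1+\xi)g(t)$ for $|t|\ge t_0$, and then $K$ with $t^2\le K^2g(t)$ for $|t|\le t_0$. Let $v$ be the restriction of $h$ to $\{i\notin T:|h_i|<t_0\}$. Then

$$\|(h-v)_{T^c}\|_\nu^\nu\le(1+\xi)sG(h),\qquad \|v\|_2\le K\sqrt{sG(h)}.$$

Applying (4) to $h-v$ gives (6). For (7), take $\xi=1$, apply (5) to $h-v$, add $\|v\|_2$, and use $1\le D\|A\|$. ∎

## IV. Convergence and Stability of IRLS for Noisy CS

### A. Stability from every initial point

**Theorem 4.** Let $A$ have $\mathrm{SAP}(\beta,D)$, and let $R\ge1$ satisfy

$$p_\nu\,\beta\,R^{1-\nu}\le\Gamma<1. \tag{8}$$

There are $c,C>0$, depending only on $\nu,D,\Gamma$, such that the following holds for every $s$-sparse $x$ with $R(x)\le R$ and every $x^{(0)}\in\mathcal C$. With $B:=1+\|x\|_\infty/\varepsilon$,

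$$f_\nu(x^{(\ell)})-f_\nu(x)\le\max\left\{\Big(1-\frac cB\Big)^\ell\|x^{(0)}\|_\nu^\nu,\ \ Cs\varepsilon^\nu\Big(\frac{\eta}{\sqrt s\,\varepsilon}+\|A\|^2\Big)\right\}. \tag{9}$$

Moreover,

$$\|x^{(\ell)}-x\|_2\le C\left(\eta+\|A\|^2\sqrt s\,\varepsilon\right)\quad\text{for all }\ \ell\ge CB\ln\Big(1+\frac{\|x^{(0)}\|_\nu^\nu}{s\varepsilon^\nu}\Big). \tag{10}$$

In particular, every stationary point of $f_\nu$ on $\mathcal C$ obeys the error bound in (10).

*Proof.* Write $p=p_\nu$ and $\gamma=\Gamma^{1/3}$, and take $T\supseteq\operatorname{supp}x$ with $|T|=s$. For $z\in\mathcal C$, put $h=z-x$, so that $\|Ah\|_2\le2\eta$. Let $w=w(z)$, $G=G(h)$, and

$$e:=\min\Big\{\frac{\|h_T\|_1}{s},R\Big\},\qquad E:=\min\Big\{\frac\eta{\sqrt s}+\|A\|^2,R\Big\},\qquad F(z):=\frac{f_\nu(z)-f_\nu(x)}{s}.$$

*Step 1: the error on the support.* We claim that, for a constant $C_0$,

$$pe\le\max\{\gamma G,\ C_0E\}. \tag{11}$$

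Suppose $pe>\gamma G$. By (8), $\beta pe\le\gamma^3e^\nu$. Hence (6), with $1+\xi=1/\gamma$, gives

$$e^\nu\le\gamma e^\nu+C\big(\eta/\sqrt s+\|A\|\sqrt e\big)^\nu.$$

It follows that $e\le C(\eta/\sqrt s+\|A\|^2)$. Since also $e\le R$, this proves (11).

*Step 2: three estimates.* Let $W:=s^{-1}\sum_{i=1}^M[\psi(z_i)h_i]_+$. Off $T$ we have $h_i=z_i$, so $G\le W$ by (3).

A term $\psi(z_i)h_i$ is negative only if $z_i$ lies strictly between $0$ and $x_i$. In that case $i\in T$ and $|h_i|\le|x_i|$. These $|h_i|$ sum to at most $se$, so

$$\langle z,h\rangle_w/s\ge W-pe. \tag{12}$$

If $|z_i|\le|x_i|$, then $g(z_i)\le g(x_i)$. Otherwise (3) gives

$$g(z_i)-g(x_i)\le\Big(1-\frac{x_i^2}{z_i^2}\Big)z_i\psi(z_i)\le2|\psi(z_i)|\,(|z_i|-|x_i|)\le2\psi(z_i)h_i.$$

Summing over $i$,

$$F(z)\le2W. \tag{13}$$

If $|z_i|\ge2|x_i|$, then $z_ih_i\ge0$ and $|h_i|\le\frac32|z_i|$, so $w_ih_i^2\le\frac32\psi(z_i)h_i$. The remaining indices lie in $T$ and satisfy $|h_i|\le3|x_i|$, so their $|h_i|$ sum to at most $3se$. Since $w_i\le1$,

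$$\|h\|_w^2/s\le\tfrac32W+9\|x\|_\infty e. \tag{14}$$

*Step 3: descent.* Suppose $F(z)>2C_0E/\gamma$. By (13), $\gamma W>C_0E$, so (11) gives $pe\le\gamma W$. Using $p\ge1/2$ in (14), we obtain

$$\langle z,h\rangle_w/s\ge(1-\gamma)W,\qquad \|h\|_w^2/s\le18BW.$$

As in [6], we test the majorizer along the segment from $z$ to $x$. For $\lambda=(1-\gamma)/(18B)$, the point $z-\lambda h$ lies in $\mathcal C$. By (2), the definition of $\mathcal M$, and (13),

$$F(\mathcal M(z))\le F(z)-\nu\lambda(1-\gamma)W+9\nu\lambda^2BW\le\Big(1-\frac{\nu(1-\gamma)^2}{72B}\Big)F(z).$$

Now $F$ never increases along the iterates, and $F(x^{(0)})\le\|x^{(0)}\|_\nu^\nu/s$. Therefore

$$F(x^{(\ell)})\le\max\left\{(1-c/B)^\ell\|x^{(0)}\|_\nu^\nu/s,\ 2C_0E/\gamma\right\},$$

which implies (9).

*Step 4: the error.* Since $E\ge\min\{1,D^{-2}\}$, every $z=x^{(\ell)}$ with $\ell$ as in (10) has $F(z)\le CE$. The function $g$ is non-negative, $p$-Lipschitz and zero at the origin, so $\sum_{i\in T}(g(x_i)-g(z_i))\le spe$. By (11),

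$$F(z)\ge G-pe\ge(1-\gamma)G-C_0E.$$

Thus $G\le CE$. Also $\beta E\le\beta R^{1-\nu}E^\nu\le2E^\nu$. Substituting in (7) proves (10). The last assertion follows by starting at the stationary point. ∎

### B. Global minimizers

For global minimizers, the power of $\|A\|$ can be lowered and $R(x)$ is unrestricted.

**Proposition 5.** If $A$ has $\mathrm{SAP}(\beta,D)$ with $\beta<1$, every global minimizer $\bar x$ of $f_\nu$ on $\mathcal C$ satisfies

$$\|\bar x-x\|_2\le C(\nu,\beta,D)\left(\eta+\|A\|^{2/(2-\nu)}\sqrt s\,\varepsilon\right).$$

*Proof.* Let $h=\bar x-x$ and $e=\|h_T\|_1/s$, with $T$ as above. Minimality and $|g(t)-g(t')|\le|t-t'|^\nu$ give $G(h)\le e^\nu$. Choose $\xi$ with $(1+\xi)\beta<1$. Then (6) gives $e\le C(\eta/\sqrt s+\|A\|e^{\nu/2})$, so $e\le C(\eta/\sqrt s+\|A\|^{2/(2-\nu)})$. Now apply (7). ∎

## V. Instability Beyond the Critical Level

**Definition 6.** An $s$-sparse vector $x$ is *trapped* if, for $b=Ax$, there are $T\supseteq\operatorname{supp}x$ with $|T|=s$ and a relatively open set $U\subseteq\mathcal C$ such that $U$ contains a local minimizer of $f_\nu$, $\mathcal M(U)\subseteq U$, and $\|z_T\|_\infty<t_\nu\varepsilon$ for all $z\in U$.

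For any initial point in $U$ and every $\ell$, we then have

$$\|x^{(\ell)}-x\|_2\ge\|x\|_2-t_\nu\sqrt s\,\varepsilon\ge\big(1-t_\nu/R(x)\big)\|x\|_2. \tag{15}$$

### A. Reduction to one dimension

Fix $T$ with $|T|=s$ such that some kernel vector is non-zero on $T$. For $r\ge0$, let

$$V(r):=\min\{G(h):\ \|Ah\|_2\le\eta,\ \|h_T\|_1=sr\}.$$

The minimum exists because $g$ is coercive. Scaling $h$ down shows that $V$ is non-decreasing.

**Proposition 7.** Let $0<d\le t_\nu$ and $q_d:=(g(t_\nu)-g(t_\nu-d))/d$. Suppose $0\le R_1<R_2-t_\nu$ and

$$V(R_2)-V(R_1)<q_d\,(R_2-R_1-t_\nu). \tag{16}$$

Then there is a trapped $x$ with $R_1\le R(x)\le R_2$.

*Proof.* Let $r_j=R_1+jd$, and let $J$ be the first index with $r_J>R_2-t_\nu$. Then $r_J\le R_2$ and $Jd>R_2-R_1-t_\nu$. By (16), some $j<J$ has $V(r_j+d)-V(r_j)<q_dd$. Put $X=r_j+t_\nu\in[R_1,R_2]$ and

$$\Phi(u):=g(u)+V(X-u),\qquad 0\le u\le t_\nu.$$

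Then $\Phi(t_\nu-d)<\Phi(t_\nu)$, so $t_\nu$ does not minimize $\Phi$. By compactness in the pair $(u,h)$, there are a minimizer $u$ of $\Phi$ and a vector $h$ attaining $V(X-u)$.

For $i\in T$, choose $\sigma_i=\pm1$ with $\sigma_ih_i\le0$ and set $x_i=u\sigma_i-h_i$. Set $x_i=0$ elsewhere, and let $b=Ax$. Then $\|x\|_1=sX$.

Let $\mathcal B=\{z\in\mathcal C:\|z_T\|_\infty\le t_\nu\}$. For $z\in\mathcal B$ and $u'=\|z_T\|_1/s$, we have $\|A(z-x)\|_2\le\eta$ and $\|(z-x)_T\|_1\ge s(X-u')$. Jensen's inequality gives

$$s^{-1}\sum_ig(z_i)\ge g(u')+V(X-u')\ge\Phi(u).$$

Equality holds at $z=x+h\in\mathcal B$. By strict convexity, equality forces $|z_i|=u'<t_\nu$ for all $i\in T$. So every minimizer of $f_\nu$ on $\mathcal B$ is a local minimizer on $\mathcal C$, and hence a fixed point of $\mathcal M$.

These minimizers form a compact subset of the relatively open set

$$O=\{z\in\mathcal C:\ \|z_T\|_\infty<t_\nu,\ \|\mathcal M(z)_T\|_\infty<t_\nu\}.$$

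By coercivity, $U=\{z\in\mathcal B:f_\nu(z)<\min_{\mathcal B}f_\nu+\zeta\}$ lies in $O$ for small $\zeta>0$. Then $U$ is relatively open, and $\mathcal M(U)\subseteq U$ by descent. ∎

Taking $d=t_\nu$, $R_1=R/2$, $R_2=R$ and $c_0:=g(t_\nu)/(4t_\nu)$ gives a simple special case:

$$R\ge4t_\nu\ \text{ and }\ V(R)<c_0R\quad\Longrightarrow\quad\text{some $x$ with } R/2\le R(x)\le R\text{ is trapped.} \tag{17}$$

### B. Sharpness of the stability condition

Condition (8) allows dynamic ranges up to $R_\beta:=(p_\nu\beta)^{-1/(1-\nu)}$. We show that this is exact whenever $\beta$ is nearly optimal and the error bound (10) is small relative to such signals.

**Theorem 8.** For each $\alpha\in(0,1)$ there is $\omega=\omega(\nu,\alpha)>0$ with the following property. Suppose $A$ has $\mathrm{SAP}(\beta,D)$ and

$$\beta_s(A)\ge(1-\omega)\beta,\qquad D^2\|A\|^2\le\omega R_\beta,\qquad D\eta\le\omega R_\beta\sqrt s\,\varepsilon.$$

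Then some $x$ with $R_\beta\le R(x)\le(1+\alpha)R_\beta$ is trapped.

*Proof.* Take $T$ and a kernel vector attaining $\beta_s(A)$. Let $R_1=R_\beta$ and $R_2=(1+\alpha)R_1$, so that $R_1^\nu/\beta=p_\nu R_1$. Scaling the kernel vector and using $g(t)\le|t|^\nu$, we get, for $\omega\le1/2$,

$$V(R_1)\le V(R_2)\le\frac{R_2^\nu}{\beta_s(A)}\le\frac{(1+\alpha)^\nu}{1-\omega}\,p_\nu R_1\le4R_1.$$

Apply (6) to a vector attaining $V(R_1)$. The hypotheses give

$$V(R_1)\ge\frac{1-(\omega+2K\sqrt\omega)^\nu}{1+\xi}\,p_\nu R_1.$$

Also $R_1\ge1/\omega$, because $D\|A\|\ge1$.

Divide (16) by $R_1$, let $\omega\to0$, and then let $\xi,d\to0$. Our upper bound for the left side tends to $p_\nu((1+\alpha)^\nu-1)$. The right side is at least $q_d(\alpha-t_\nu\omega)$, which tends to $\nu p_\nu\alpha$. Since $(1+\alpha)^\nu-1<\nu\alpha$, condition (16) holds for suitable $d,\xi,\omega$ depending only on $\nu$ and $\alpha$. ∎

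The next bound needs no regularity assumption on $A$.

**Corollary 9.** Let $A$ be any matrix with $M\ge2N\ge2s$. For every $R\ge C(\nu)(N/s)^{(2-\nu)/(2-2\nu)}$, some $x$ with $R/2\le R(x)\le R$ is trapped.

*Proof.* Let $\Pi$ be the orthogonal projection onto the kernel vectors supported on the first $2N$ coordinates. Its trace is at least $N$, so $\sum_{i\in T}\Pi_{ii}\ge s/2$ for some $T$ of size $s$. Averaging over signs gives a sign vector $\sigma$ on $T$ with $\sigma^\top\Pi\sigma\ge s/2$.

The vector $h=\Pi\sigma$ satisfies $\|h_T\|_1\ge s/2$ and $\|h\|_\nu^\nu\le(2N)^{1-\nu/2}s^{\nu/2}$. Hence $V(R)\le4R^\nu(N/s)^{1-\nu/2}$, and (17) applies. ∎

By Proposition 2 and Theorem 4, this order is attained by any matrix with $\delta_{m+s}\le1/2$ for $m$ proportional to $N$.

## VI. The Critical Level for Gaussian Matrices

Let $A$ have independent $\mathcal N(0,1/N)$ entries, and put

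$$\Lambda:=\ln(M/N),\qquad k:=\frac N{2\Lambda},\qquad c_\nu:=\nu2^{1-\nu}p_\nu^2,\qquad \beta_*:=c_\nu(s/k)^{1-\nu/2}.$$

Then $R_*=(p_\nu\beta_*)^{-1/(1-\nu)}$. We consider any sequence of dimensions with

$$M/N\to\infty,\qquad k/s\to\infty.$$

The abbreviation w.h.p. means with probability tending to one.

We use the following bound of Davidson and Szarek [18]. The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|A\|^2\le2M/N$ w.h.p.

### A. The phase transition

The order of $\beta_*$ is familiar from the $\ell_\nu$ quotient property of Saab and Yılmaz [16]. A sharp transition requires the exact constant.

**Proposition 10.** There is $D=D(\nu)$ such that, for each fixed $\omega\in(0,1)$, w.h.p.

(i) $A$ has $\mathrm{SAP}((1+\omega)\beta_*,D)$, and

(ii) $\beta_s(A)\ge(1-\omega)\beta_*$.

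The two parts are proved in Appendices A and B.

**Theorem 11 (Critical smoothing level).** Fix $\nu,\alpha\in(0,1)$. There are $c,C>0$, depending only on $\nu$ and $\alpha$, such that the following hold w.h.p., simultaneously for all $\varepsilon>0$ and $\eta\ge0$.

(i) For every $s$-sparse $x$ with $R(x)\le(1-\alpha)R_*$, every noise vector with $\|n\|_2\le\eta$, every $x^{(0)}\in\mathcal C$, and all $\ell$ as in (10),

$$\|x^{(\ell)}-x\|_2\le C\Big(\eta+\frac MN\sqrt s\,\varepsilon\Big).$$

(ii) Suppose also that $M/N=o(R_*)$. If $\eta\le cR_*\sqrt s\,\varepsilon$, then some $x$ with $(1-\alpha)R_*\le R(x)\le(1+\alpha)R_*$ is trapped. From a relatively open set of initial points, all iterates then satisfy

$$\|x^{(\ell)}-x\|_2\ge(1-o(1))\|x\|_2.$$

*Proof.* Let $\beta=(1+\omega)\beta_*$, with $\omega$ small and fixed.

For (i), apply Theorem 4 with $R=(1-\alpha)R_*$ and $\Gamma=(1+\omega)(1-\alpha)^{1-\nu}<1$.

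For (ii), Proposition 10 makes $\beta_s(A)/\beta$ and $R_\beta/R_*$ as close to one as we wish. Also $D^2\|A\|^2=o(R_*)$. Now apply Theorem 8 and (15). ∎

Thus, if $\eta=0$ and $M/N=o(R_*)$, the relative error tends to zero for all signals and initial points at dynamic range $(1-\alpha)R_*$. It tends to one for some signal of dynamic range at most $(1+\alpha)R_*$.

### B. Dependence on the smoothing parameter

**Proposition 12.** There is $c=c(\nu)>0$ such that, w.h.p., for all $\varepsilon>0$ and $\eta\ge0$:

(i) for every $R\in[4t_\nu,cM/N]$, some $x$ with $R/2\le R(x)\le R$ is trapped;

(ii) for some $s$-sparse $x$ and $b=Ax$, every global minimizer satisfies $\|\bar x-x\|_2\ge c\,(M/N)^{1/(2-\nu)}\sqrt s\,\varepsilon$.

*Proof.* Fix $T$. W.h.p., $\|A1_T\|_2^2=(1+o(1))s$ and all $N$ singular values of $A_{T^c}$ are $(1+o(1))\sqrt{M/N}$. So there is $h\in\ker A$ with $h_T=1_T$ and $\|h_{T^c}\|_2^2\le2sN/M$. By (3),

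$$V(R)\le G(Rh)\le\nu R^2N/M.$$

Part (i) follows from (17).

For (ii), take $R=(M/(4N))^{1/(2-\nu)}$ and $x=R1_T$. The feasible point $z=x-Rh$ has $\sum_ig(z_i)\le\nu sR^\nu/4$. Any $z$ within distance $R\sqrt s/4$ of $x$ has at least $3s/4$ entries of size at least $R/2$. For large $R$, such a point has $\sum_ig(z_i)\ge sR^\nu/4$, so it is not a global minimizer. ∎

By (15), part (i) shows that the factor $M/N$ in Theorem 11(i) is optimal when $M/N=o(R_*)$. Part (ii) shows that the power of $\|A\|$ in Proposition 5 is optimal.

**Remark.** Theorem 4 of [1] states an error of order $\eta+\sqrt s\,\varepsilon$ for global minimizers, with constants independent of $M$. Part (ii), with $\eta$ small, shows that this cannot hold: our matrices have $\delta_{3s}\to0$ by (18) below, so the hypothesis there is met with $m=2s$ and its constants stay bounded. Inequality (32) of [1] omits a term $(M-s)\varepsilon^\nu$. Propositions 2 and 5 give the corrected statement under the same hypothesis.

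## VII. Discussion

We have replaced the assumption that IRLS$(\nu,\varepsilon)$ finds a global minimizer by an explicit condition on $\varepsilon$, and shown that the condition is sharp. For Gaussian matrices, a fixed $\varepsilon$ gives small relative error, up to the noise, from every initial point in the window

$$M/N\ll\frac{\|x\|_1}{s\varepsilon}\le(1-\alpha)R_*.$$

Trapped signals occur at both ends of this window.

The negative results concern the worst signal and initial point, and do not assert failure from the least-squares initial point. The exact Gaussian constant requires $M/N\to\infty$; for bounded $M/N\ge2$, Section V gives only the order. We do not claim that the iteration count in (10) is optimal.

## Appendix A. Proof of Proposition 10(i)

Here $C$ depends only on $\nu$. Put $Z(h):=c_\nu k^{\nu/2-1}\|h_{S^c}\|_\nu^\nu$, and note that $\ln(M/k)=(1+o(1))\Lambda$.

Fix $\xi\in(0,1/100]$ and let $j_0=\lceil\xi k\rceil$. Apply the singular value bound with $t=2\sqrt{j_0\ln(eM/j_0)}$ and take a union bound over supports. W.h.p.,

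$$\big|\|Ay\|_2-\|y\|_2\big|\le3\sqrt\xi\,\|y\|_2\quad\text{for all $j_0$-sparse }y. \tag{18}$$

The case $\xi=1/100$ yields, for all $h$, $S$ and $v$,

$$\|h\|_2^\nu\le C\big(Z(h)+\|Ah\|_2^\nu\big),\qquad \|Av\|_2\le C\big(\sqrt k\,\|v\|_\infty+\|v\|_1/\sqrt k\big). \tag{19}$$

The first bound is Proposition 2 with $m=\lceil k/200\rceil$. The second follows by splitting $v$ into sorted blocks of size $m$.

The first bound in (19) gives (5). To obtain (4), it suffices to prove that w.h.p., for all $h$ and $S$,

$$\|h_S\|_2^\nu\le(1+\omega)\big(Z(h)+\|Ah\|_2^\nu\big). \tag{20}$$

We add the columns one at a time and bound how fast the norm of the partial sum can fall.

*Step 1: correlations on a grid.* Let $\mathcal N_j$ be the set of $y\in(\xi/\sqrt k)\mathbb Z^M$ with $\|y\|_2\le1$ and exactly $j$ non-zero entries. The integer coordinates of such a vector have absolute sum at most $k/\xi^2$. Hence, uniformly for $j\ge j_0$,

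$$|\mathcal N_j|\le(eM/j)^j\,4^{k/\xi^2}\le\exp\big((1+o(1))j\Lambda\big).$$

For $y\in\mathcal N_j$, list its non-zero entries $y_{(1)},\dots,y_{(j)}$ by decreasing magnitude, breaking ties by index. Let $a_{(i)}$ be the corresponding columns, and set

$$r_i=\sum_{l\le i}y_{(l)}a_{(l)},\qquad \theta_i=\sqrt k\,\frac{|\langle a_{(i)},r_{i-1}\rangle|}{\|r_{i-1}\|_2}\quad(i\ge2).$$

Each $a_{(i)}$ is independent of the earlier columns, so $2\Lambda\sum_{i=2}^j\theta_i^2$ has the $\chi^2_{j-1}$ distribution. By Chernoff's bound,

$$\mathbb P\Big(\sum_{i=2}^j\theta_i^2>(1+\xi)j\Big)\le\exp\big(-(1+\xi/2)j\Lambda+O_\xi(j)\big).$$

Take a union bound and use $s=o(k)$. W.h.p., for all $j\ge j_0$ and all $y\in\mathcal N_j$,

$$\sum_{i=2}^j\theta_i^2\le(1+\xi)j\le(1+2\xi)(j-s).$$

Every initial segment of a grid vector is again a grid vector, with the same ordering. So this bound holds for every partial sum ending at an index $l\ge j_0$, with $l$ in place of $j$. Since $|y_{(i)}|^\nu$ is non-increasing, summation by parts gives

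$$\sum_{i>j_0}|y_{(i)}|^\nu\theta_i^2\le(1+2\xi)\sum_{i>s}|y_{(i)}|^\nu\le(1+2\xi)\|y_{S^c}\|_\nu^\nu. \tag{21}$$

*Step 2: one column.* We claim that, for large $k$,

$$\|r_{i-1}\|_2^\nu-\|r_i\|_2^\nu\le(1+C\sqrt\xi)\,c_\nu k^{\nu/2-1}|y_{(i)}|^\nu\Big(\frac\nu2+\Big(1-\frac\nu2\Big)\theta_i^2\Big). \tag{22}$$

Write $\rho=\|r_{i-1}\|_2$, $\kappa=|y_{(i)}|/\rho$, $\theta=\theta_i$ and $a=\|a_{(i)}\|_2$. By (18), $a\ge1-3\sqrt\xi$. We have

$$\|r_i\|_2^2\ge\rho^2(1-u),\qquad u:=\frac{2\kappa\theta}{\sqrt k}-\kappa^2a^2\le\frac{\theta^2}{ka^2}\le1.$$

If $u\le0$, then (22) is trivial. Otherwise, use the elementary identity

$$\max_{\kappa\ge0}\kappa^{1-\nu}(H-\kappa)=p_\nu^2H^{2-\nu}\quad(H\ge0), \tag{23}$$

where the maximum is at $\kappa=H(1-\nu)/(2-\nu)$. It gives

$$\frac\nu2\,u\rho^\nu=\frac\nu2|y_{(i)}|^\nu\kappa^{1-\nu}\Big(\frac{2\theta}{\sqrt k}-\kappa a^2\Big)\le a^{2\nu-2}c_\nu k^{\nu/2-1}|y_{(i)}|^\nu\theta^{2-\nu}.$$

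The left side of (22) is at most $\rho^\nu(1-(1-u)^{\nu/2})$. There are two cases.

- If $\theta^2\le\sqrt k$, then $u\le3/\sqrt k$, so $1-(1-u)^{\nu/2}\le(1+\xi)\nu u/2$ for large $k$. Young's inequality gives $\theta^{2-\nu}\le\nu/2+(1-\nu/2)\theta^2$.
- If $\theta^2>\sqrt k$, use $1-(1-u)^{\nu/2}\le u$. For large $k$ we have $(2/\nu)\theta^{2-\nu}\le(1-\nu/2)\theta^2$.

In both cases (22) follows.

Sum (22) over $i>j_0$ and apply (21). By (18), $\|r_{j_0}\|_2\ge(1-3\sqrt\xi)\|y_S\|_2$. We conclude that

$$\|y_S\|_2^\nu\le(1+C\sqrt\xi)\big(Z(y)+\|Ay\|_2^\nu\big). \tag{24}$$

For grid vectors with fewer than $j_0$ non-zero entries, (24) follows directly from (18).

*Step 3: arbitrary vectors.* By homogeneity, assume $\|h\|_2=1$. We may also assume $Z(h)\le1$, since otherwise (20) is trivial. Round each entry of $h$ toward zero to obtain a grid vector $y$, and let $v=h-y$. Then $Z(y)\le Z(h)$ and $|v_i|\le\min\{|h_i|,\xi/\sqrt k\}$. Hence $\|v_S\|_2\le\xi$ and

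$$\|v\|_1\le s\xi/\sqrt k+(\xi/\sqrt k)^{1-\nu}\|h_{S^c}\|_\nu^\nu\le C\xi^{1-\nu}\sqrt k.$$

By (19), $\|Av\|_2\le C\xi^{1-\nu}$. So (24) gives

$$\|h_S\|_2^\nu\le(1+C\sqrt\xi)\big(Z(h)+\|Ah\|_2^\nu\big)+C\xi^{\nu(1-\nu)}.$$

Finally, (19) gives $1\le C(Z(h)+\|Ah\|_2^\nu)$, which absorbs the last term. Taking $\xi$ small in terms of $\nu$ and $\omega$ proves (20). ∎

## Appendix B. Proof of Proposition 10(ii)

We build a kernel vector by the successive encoding method of Venkataramanan, Sarkar and Tatikonda [17], with a step size chosen to give equality in (23).

Fix $T$, and set $h_T=1_T$ and $r_0=A1_T$. Reserve $4N$ columns outside $T$. From the other columns outside $T$, form $N$ disjoint groups of size $L=\lfloor M/N\rfloor-5$. Let $\kappa=2(1-\nu)/(2-\nu)$. At step $i=1,\dots,N$, select the column $a$ in group $i$ that maximizes $\langle a,r_{i-1}\rangle$. Give it the coefficient $-\kappa\|r_{i-1}\|_2/\sqrt k$, so that

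$$r_i=r_{i-1}-\kappa\|r_{i-1}\|_2\,a/\sqrt k.$$

Given the past, the component of $a$ along $r_{i-1}$ is the maximum of $L$ independent $\mathcal N(0,1/N)$ variables. Its mean is $(1+o(1))/\sqrt k$ and its second moment is $O(1/k)$. The orthogonal component has mean square norm $(N-1)/N$. Therefore

$$\mathbb E\|r_i\|_2^2=s(1-\lambda/k)^i,\qquad \lambda=\kappa(2-\kappa)+o(1).$$

Let $Y$ be the sum of the $\nu$-th powers of the magnitudes of the $N$ selected coefficients. Jensen's inequality, a geometric sum and (23) give

$$\mathbb EY\le(1+o(1))\frac{2\,s^{\nu/2}k^{1-\nu/2}}{\nu\kappa^{1-\nu}(2-\kappa)}=(1+o(1))\frac s{\beta_*}.$$

W.h.p., the reserved block has smallest singular value at least $1/2$. It then cancels $r_N$ with a coefficient vector $v$ satisfying

$$\|v\|_\nu^\nu\le(4N)^{1-\nu/2}(2\|r_N\|_2)^\nu.$$

Since $N=2\Lambda k$ and $\mathbb E\|r_N\|_2^2\le se^{-2\lambda\Lambda}$, we have $\beta_*\|v\|_\nu^\nu/s\to0$ in probability. Setting all other coefficients to zero, we obtain a kernel vector which shows that

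$$\beta_s(A)\ge\frac{s}{Y+\|v\|_\nu^\nu}. \tag{25}$$

Let $Y'=\beta_*Y/s\ge0$. Part (i) and (25) imply that $(1-Y')_+\to0$ in probability, and hence in mean. Since $\mathbb EY'\le1+o(1)$, we also have $\mathbb E(Y'-1)_+\to0$. Thus $Y'\to1$ in probability, and (25) proves the claim. ∎
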